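# Limits of quantum communication with superpositions of trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle sent along a superposition of noisy paths can carry more information than a particle sent along one of them. Here we determine how large the advantage can be in the memoryless, finite-dimensional model of Chiribella and Kristjánsson, with a unique vacuum state and a path prepared independently of the message. For $N\ge2$ identical and independent transmission lines, the largest possible increase of the classical, private, quantum, or entanglement-assisted capacity is exactly $\log_2[1+(N-1)N^{-N/(N-1)}]$, which is less than one bit. For arbitrary independent lines, the advantage over the classical mixture of the same paths has supremum $1.511\ldots$ bits, again for all four capacities. We then show that entangled environments can outperform classically correlated ones by an unbounded amount. For every $N$, we construct a channel that yields a quantum capacity of almost $\log_2N$ on $N$ paths with entangled environments, while every realisation of exactly the same channel with fully separable environments, on any number of paths, stays below $1.52$.

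## I. Introduction

Shannon's coding theorem [1] has two halves. One shows that certain rates of communication can be reached, and the other shows that no code reaches more. Whenever physics offers a new way of carrying information, both halves have to be worked out again.

One such way is to let the carrier travel through several transmission lines in a coherent superposition [2–4]. Interference among the lines can then filter out part of the noise [5]. Chiribella and Kristjánsson [6] built a Shannon theory around this possibility, assigning to each device a sequence of *$N$-path capacities*. They found that a pure erasure channel acquires a classical capacity of $\log(5/4)$ on two paths and of one bit as $N\to\infty$. In the same limit, a completely dephasing qubit channel transmits a perfect qubit. Related advantages were found by Abbott *et al.* [7], have been observed experimentally [8], and are being considered for quantum networks [9].

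Less is known about the converse. Finitely many independent noisy channels cannot be superposed into a noiseless one [10]. For two independent completely depolarising channels, the Holevo information is at most $1/d$ in dimension $d$ [11]. To our knowledge, it has remained open how much an arbitrary channel can gain, and even whether the gain stays bounded when the dimension and the number of paths grow.

A second question concerns correlated noise. The model of Ref. [6] allows the environments on different paths to share any quantum state. Classical correlations are already known to help [11]. Does entanglement add anything substantial to them?

This paper answers both questions. For identical independent lines we find the largest possible gain for every $N$, and the three examples of Ref. [6] quoted above turn out to be optimal among all channels. For arbitrary independent lines we show that coherence among the paths is worth at most $1.511\ldots$ bits, and that this constant cannot be lowered. Finally, we construct channels for which separable environments give a bounded quantum capacity, while entangled fermionic environments give almost $\log N$, the largest gain that $N$ paths allow.

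Several tools come from earlier work. We pass from one channel use to many with the telescoping argument of Leung and Smith [12]. The optimality of our constant uses random unitaries known only to the receiver, as in the constructions of channels with nonadditive private capacity [13,14]. Our fermionic example rests on an elementary form of Yang's bound on pair condensation [15]. Entangled and separable environments were compared by Karumanchi *et al.* [16] in a different setting, where the interaction is fixed and the entanglement extends over many channel uses. Here it extends over the paths of a single particle, and the separable competitor may use any interactions that produce the given channel.

Section II recalls the model. Section III treats independent channels, Section IV treats correlated ones, and Section V concludes. The longer proofs are in the appendices.

## II. Framework

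We first fix the communication model and the capacities to be compared. All systems are finite-dimensional, logarithms are in base 2, $H$ is the von Neumann entropy, and $h$ is the binary entropy.

### A. Superpositions and mixtures of paths

A particle has a message system $M$ and a path system $P$ with $N$ basis states $|j\rangle$. The path is prepared in a fixed state $\omega$, with populations $p_j=\langle j|\omega|j\rangle$. On path $j$ the message interacts with an environment $E_j$ through a unitary $V_j$, and the other environments are left untouched. If the environments start in the joint state $\sigma$, the *superposition* is the channel [6]

$$
\mathcal S(\rho)=\operatorname{Tr}_{E}\big[V(\rho\otimes\omega\otimes\sigma)V^\dagger\big],\qquad V=\sum_jV_j\otimes|j\rangle\langle j| , \tag{1}
$$

where the trace is over all the environments. Every particle meets a fresh copy of $\sigma$. We denote the output message system by $B$.

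The channel on path $j$ is $\mathcal A_j(\rho)=\operatorname{Tr}_{E_j}[V_j(\rho\otimes\sigma_j)V_j^\dagger]$, where $\sigma_j$ is the marginal of $\sigma$. Measuring the path at the output turns $P$ into a classical variable $J$, and turns $\mathcal S$ into the *mixture*

$$
\mathcal T(\rho)=\sum_jp_j\,\mathcal A_j(\rho)\otimes|j\rangle\langle j| . \tag{2}
$$

If every path carries the same channel $\mathcal A$, then $\mathcal T$ has the same capacities as $\mathcal A$.

### B. Independent channels

The lines are *independent* if $\sigma$ is a product state. This case coincides with the superposition of vacuum-extended channels with a one-dimensional vacuum [6, Appendix C].

Define the vacuum interference operators $F_j=\operatorname{Tr}_{E_j}[V_j(I\otimes\sigma_j)]$. Purifying $\sigma_j$ shows that $F_j$ belongs to a Kraus representation of $\mathcal A_j$, so that

$$
\mathcal N_j=\mathcal A_j-F_j\cdot F_j^\dagger
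$$

is completely positive. Conversely, every Kraus operator of $\mathcal A_j$ can be realised as $F_j$. Equation (1) becomes

$$
\mathcal S(\rho)=\sum_{j,k}\omega_{jk}\,F_j\rho F_k^\dagger\otimes|j\rangle\langle k|\;+\;\sum_jp_j\,\mathcal N_j(\rho)\otimes|j\rangle\langle j| . \tag{3}
$$

We label the two terms by a classical bit $Z$, equal to $0$ for the first and $1$ for the second. This bit records whether the particle has disturbed the purified environments. The receiver has no direct access to it.

### C. Capacities

We write $\mathrm{Cap}$ for any one of the classical capacity $C$, the private capacity $C_P$, the quantum capacity $Q$, and the entanglement-assisted classical capacity $C_E$. Let $R$ purify the input $\rho$, and let $I_c(\rho)=I(R:B)-H(\rho)$ be the coherent information. We use the standard coding theorems [17]:

- $C_E$ is the maximum of $I(R:B)$.
- $C$ is the regularised maximum of the Holevo information.
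- $Q$ is the regularised maximum of $I_c(\rho)$.
- $C_P$ is the regularised maximum of $I_c(\sum_x\pi_x\rho_x)-\sum_x\pi_xI_c(\rho_x)$ over ensembles.

One has $Q\le C_P\le C$. A single inequality controls all four capacities.

**Lemma 1.** *Let $\mathcal C$ be a channel from $M$ to $B$, and let $\mathcal C'$ be obtained by following $\mathcal C$ with a channel from $B$ to $B'$. If $I(R:B)-I(R:B')\le c$ for every pure input state of $RM$, then $\mathrm{Cap}(\mathcal C)\le\mathrm{Cap}(\mathcal C')+c$.*

**Proof.** For a system $K$ correlated with the input, set $g(K)=I(K:B)-I(K:B')$. The chain rule and data processing give

$$
g(K_1K_2)-g(K_1)=I(K_2:BK_1)-I(K_2:B'K_1)\ge0 .
$$

Thus $g$ is nonnegative and does not decrease when its argument is enlarged. Enlarging it to a purification shows that $g\le c$. Hence the displayed difference lies in $[0,c]$.

Now take any state of $KM^k$ and replace $\mathcal C$ by $\mathcal C'$ one use at a time, with $K_2=K$ and with $K_1$ the other $k-1$ outputs. This gives

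$$
0\le I(K:B^k)-I(K:B'^k)\le kc .
$$

A classical $K$ proves the claim for $C$, and a purifying $K$ proves it for $Q$ and $C_E$. For $C_P$, apply the upper bound to the average input and the lower bound to each $\rho_x$. ∎

As a first application, measuring $P$ raises $H(RBP)$ by at most $\log N$ and cannot lower $H(BP)$. Therefore, for arbitrary environments,

$$
\mathrm{Cap}(\mathcal S)\le\mathrm{Cap}(\mathcal T)+\log N . \tag{4}
$$

## III. Limits on the superposition of independent channels

For independent lines, the term $\log N$ in Eq. (4) can be replaced by a constant.

### A. Identical transmission lines

We call the lines *identical* if they have the same channel $\mathcal A$ and the same operator $F$. This is the setting of the $N$-path capacities of Ref. [6]. For $N\ge2$, define

$$
z_N=\log\big[1+(N-1)N^{-N/(N-1)}\big]<1 .
$$

This is the capacity of the classical Z channel that transmits $0$ faithfully and turns $1$ into $0$ with probability $1/N$ [18].

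**Theorem 1.** *For $N\ge2$ identical and independent lines, and for every path state,*

$$
\mathrm{Cap}(\mathcal S)\le\mathrm{Cap}(\mathcal A)+z_N .
$$

*For every $N\ge2$ and each of the four capacities, equality is attained by a qubit channel.*

**Proof.** Complete dephasing of the path, denoted by $\Delta$, is the average of the conjugations by the $N$ powers of $\sum_je^{2\pi ij/N}|j\rangle\langle j|$. Hence $\Delta=\frac1N\mathcal I+(1-\frac1N)\Delta'$ for a channel $\Delta'$. Equation (3) reads

$$
\mathcal S(\rho)=\Big[F\rho F^\dagger+\tfrac1N\mathcal N(\rho)\Big]\otimes\omega+\big(1-\tfrac1N\big)\mathcal N(\rho)\otimes\Delta'(\omega).
$$

Let $Z'$ be the result of sending $Z$ through the Z channel, and let $\mathcal S'$ be the channel with output $BZ'$. The formula shows that $\mathcal S$ is a post-processing of $\mathcal S'$. Since $Z'$ is generated from $Z$ alone,

$$
I(R:BZ')-I(R:B)\le I(RB:Z')\le I(Z:Z')\le z_N .
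$$

Lemma 1, applied to $\mathcal S'$ and $\mathcal A$, proves the bound.

For equality, let $\omega$ be the uniform superposition. Then $\Delta'(\omega)$ is orthogonal to $\omega$, and the receiver can read $Z'$.

For $C$ and $C_E$, take $\mathcal A(\rho)=|0\rangle\langle0|\operatorname{Tr}\rho$ and $F=|0\rangle\langle0|$. The capacities of $\mathcal A$ vanish, while the input $|z\rangle$ sets $Z=z$ and so gives the sender the Z channel.

For $Q$ and $C_P$, let $\mathcal A$ apply a phase flip with probability $1-q$, and take $F=\sqrt q\,I$. Both capacities of $\mathcal A$ equal $1-h(q)$ [17]. On the maximally mixed input, $\mathcal S$ has coherent information

$$
1-H(Z|Z')=1-h(q)+I(Z:Z').
$$

Choose $q$ so that $I(Z:Z')=z_N$. ∎

The bound also covers paths that are entangled across different particles, a generalisation suggested in Ref. [6], as long as each particle has its own independent use of the lines. A receiver who holds the bits $Z'$ can prepare the joint path state locally and apply $\Delta'$ wherever $Z'=1$.

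### B. Arbitrary independent lines

When the operators $F_j$ differ, the path carries more than an estimate of $Z$. The first term of Eq. (3) can also move part of the message coherently into the path. The two effects together are governed by the constant

$$
\kappa=\max_{0\le q\le1}\big[h(q)-q\log q\big]=1.511\ldots
$$

The maximum is attained where $1-q=eq^2$, that is, at $q\approx0.45$.

**Theorem 2.** *For any number of independent lines, in any dimension and with any path state,*

$$
\mathrm{Cap}(\mathcal S)\le\mathrm{Cap}(\mathcal T)+\kappa .
$$

*For every $\epsilon>0$, there is a superposition of finitely many independent lines such that $\mathrm{Cap}(\mathcal S)\ge\mathrm{Cap}(\mathcal T)+\kappa-\epsilon$ for all four capacities simultaneously.*

The proof is in Appendix A. The term $h(q)$ bounds the value of learning $Z$. The other term reflects a trade-off: a line that leaves its environment undisturbed with probability $q$ can contribute at most $\log(1/q)$ further bits when this happens.

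In particular, independent copies of a channel $\mathcal A$ never exceed $\mathrm{Cap}(\mathcal A)+\kappa$, however their vacuum extensions are chosen. The optimality statement concerns the comparison with the mixture (2), and its proof uses different channels on different paths.

### C. Example: quantum communication through pure erasure channels

Let all the paths carry the qubit channel $\mathcal A(\rho)=|0\rangle\langle0|\operatorname{Tr}\rho$. Divide them into two equal groups $s=0,1$, give group $s$ the operator $F=|0\rangle\langle s|$, and prepare the uniform superposition.

As $N\to\infty$, the receiver learns $Z$ by testing whether the position within the group is still in the uniform superposition. By Eq. (3), the outcome $Z=0$ has probability $1/2$ and leaves the input qubit intact in the group label. The outcome $Z=1$ leaves there the result of a measurement in the computational basis.

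In the limit, the maximally entangled input gives $I_c=1/2$ and $I(R:BP)=3/2$. Thus pure erasure channels can transmit quantum information once their vacuum extensions differ. Their gain in $C_E$ exceeds the one-bit limit of Theorem 1 and comes within $0.012$ of $\kappa$.

## IV. Limits on the superposition of correlated channels

We now allow correlations among the environments, while fixing the channel $\mathcal A$ seen on every individual path.

### A. Classically correlated environments

Classical correlations can give large gains. Suppose that $\mathcal A$ applies one of $N$ unitaries $U_\mu$ at random, that all environments share the label $\mu$, and that path $j$ applies $e^{2\pi ij\mu/N}U_\mu$. A uniform superposition of paths then emerges in the $\mu$-th Fourier state, and the receiver can undo the noise. This is an elementary variant of the effect studied in Ref. [11].

Revealing classical randomness accounts for the whole advantage of separable environments, up to $\kappa$. To state this, define

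$$
\mathrm{Cap}^\flat(\mathcal A)=\sup\;\mathrm{Cap}\Big(\sum_\mu\pi_\mu\,\mathcal A_\mu\otimes|\mu\rangle\langle\mu|\Big),
$$

where the supremum runs over finite convex decompositions $\mathcal A=\sum_\mu\pi_\mu\mathcal A_\mu$ into channels.

**Proposition 1.** *If $\sigma$ is fully separable and every path carries $\mathcal A$, then $\mathrm{Cap}(\mathcal S)\le\mathrm{Cap}^\flat(\mathcal A)+\kappa$.*

**Proof.** Write $\sigma$ as a mixture of product states with weights $\pi_\lambda$, and give $\lambda$ to the receiver. Since $\lambda$ is independent of $R$, mutual informations with $R$ become averages over $\lambda$. For each $\lambda$, measuring the path costs at most $\kappa$ by Eq. (A1).

Lemma 1 therefore bounds $\mathrm{Cap}(\mathcal S)-\kappa$ by the capacity of

$$
\sum_{j,\lambda}p_j\pi_\lambda\,\mathcal A_{j,\lambda}\otimes|j,\lambda\rangle\langle j,\lambda| ,
$$

where $\mathcal A_{j,\lambda}$ is the channel on path $j$ given $\lambda$. These channels average to $\mathcal A$. ∎

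If $\mathcal A$ is an extreme point of the set of channels, as pure erasure is, then $\mathrm{Cap}^\flat(\mathcal A)=\mathrm{Cap}(\mathcal A)$ and the gain is again at most $\kappa$.

### B. Entangled environments

For entangled environments, Proposition 1 fails with any constant in place of $\kappa$.

**Theorem 3.** *For every $N\ge2$ and $\epsilon>0$, there is a finite-dimensional channel $\mathcal A$ with the following properties.*

1. *$Q(\mathcal A)\le Q^\flat(\mathcal A)\le\epsilon$.*
2. *Every superposition with $\mathcal A$ on each path and fully separable environments has $Q(\mathcal S)\le\kappa+\epsilon$, for any number of paths and any interactions.*
3. *Some superposition of $N$ paths, with $\mathcal A$ on each path and entangled environments, has $Q(\mathcal S)\ge\log N-\epsilon$.*

By Eq. (4), the rate in the last item is optimal up to $2\epsilon$. The proof is in Appendix B and combines three ideas.

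First, each environment contains $N$ baths of fermions, of widely different sizes. The input letter $x$ selects a bath, from which the device removes a pair of fermions and attaches it to the output. The exclusion principle forces the pair to be highly mixed, whatever the state of the bath. Different letters therefore produce outputs with very different spectra, which dephases the message.

Second, let every fermion be delocalised over the $N$ paths. Removing a pair then leaves almost no record of *where* it was removed. If path $j$ uses bath $x+j$, the environments learn only this sum. The path acts as a one-time pad that hides $x$ from them, and the dephasing disappears.

Third, we add auxiliary input letters that make the channel rigid. Trace preservation on these letters forces every convex component of $\mathcal A$ to act on the original letters as the same device does, for some state of its baths. Hence no other realisation can trade the fermionic noise for classical randomness.

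## V. Conclusions

Coherence among independent trajectories has a bounded value. The largest gain is $z_N$ for $N$ identical lines, and the supremum of the gain over the corresponding mixture is $\kappa$ for arbitrary lines. Classically correlated environments add at most $\kappa$ to what could be obtained by revealing classical randomness in the noise. Entangled environments can add almost $\log N$.

Some questions remain open. When independent lines carry the same channel with different vacuum extensions, our results place the largest gain between $3/2$ and $\kappa$ for $C_E$, and between $1$ and $\kappa$ for the other capacities. The channels of Theorem 3 have very large dimension, and the rigidity argument requires competing realisations to reproduce $\mathcal A$ exactly. We do not claim a separation under perturbations of $\mathcal A$ of fixed size. Finally, our bounds do not address correlations in time or repeaters that mix the paths between successive noisy segments.

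## Appendix A: Proof of Theorem 2

### 1. The upper bound

Discard the paths with $p_j=0$. The entrywise product with the matrix $[\omega_{jk}/\sqrt{p_jp_k}]$ is a channel on $P$. Applied at the output, it converts the superposition with path state $\sum_j\sqrt{p_j}|j\rangle$ into the one with path state $\omega$. We may therefore assume that $\omega$ is this pure state.

By Lemma 1, it suffices to show that every pure input $\psi_{RM}$ satisfies

$$
I(R:BP)-I(R:BJ)\le\kappa . \tag{A1}
$$

Append the bit $Z$ of Eq. (3). Data processing and the chain rule give

$$
I(R:BP)-I(R:BJ)\le\big[I(R:BPZ)-I(R:BJZ)\big]+I(R:Z|BJ). \tag{A2}
$$

Let $q_j=\operatorname{Tr}[F_j\psi_MF_j^\dagger]$. Since $Z$ is classical,

$$
I(R:Z|BJ)\le H(Z|J)=\sum_jp_jh(q_j). \tag{A3}
$$

For $Z=1$ the path is already classical. Hence only the event $Z=0$, of probability $\bar q=\sum_jp_jq_j$, contributes to the bracket in Eq. (A2). Suppose $\bar q>0$ and condition on this event. Then $J$ has distribution $w_j=p_jq_j/\bar q$. For $w_j>0$, let $\tau_j$ be the state of $R$ given $J=j$, and put $\tau=\sum_jw_j\tau_j$.

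The conditional state of $RBP$ is pure, and so is the state of $RB$ given $J=j$. Therefore

$$
I(R:BP)_{Z=0}=2H(\tau),\qquad I(R:BJ)_{Z=0}=H(\tau)+\sum_jw_jH(\tau_j).
$$

In terms of the relative entropy $D$, the difference of these quantities is

$$
\sum_jw_jD(\tau_j\|\psi_R)-D(\tau\|\psi_R).
$$

Since $F_j^\dagger F_j\le I$, we have $q_j\tau_j\le\psi_R$, and hence $D(\tau_j\|\psi_R)\le\log(1/q_j)$. It follows that

$$
I(R:BPZ)-I(R:BJZ)\le-\sum_jp_jq_j\log q_j . \tag{A4}
$$

This also holds when $\bar q=0$. Equations (A2)–(A4) prove Eq. (A1).

### 2. Optimality of the constant

Fix integers $0<a<b$ and $m\ge2$. Put $q=a/b$, $d=bm$, and $M=\mathbb C^b\otimes\mathbb C^m$. Let $\Pi$ project onto the first $a$ basis vectors of $\mathbb C^b$, and let $\mathcal B$ be the channel on $\mathbb C^b$ with Kraus operators

$$
\Pi\qquad\text{and}\qquad|i\rangle\langle l|/\sqrt a\quad(1\le i\le a<l\le b).
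$$

Write $\mathcal B^c$ for its complementary channel, and set $\gamma=\mathcal B^c(I/b)$.

Choose finitely many unitaries $U_s$ on $M$, with probabilities $\pi_s$, forming a unitary 2-design. Such a weighted set exists by Carathéodory's theorem. For each $s$, take $n$ lines with

$$
\mathcal A_s(\rho)=(\mathcal B\otimes\mathcal I)(U_s\rho U_s^\dagger),\qquad F_s=(\Pi\otimes I)U_s ,
$$

and give each of them the path amplitude $\sqrt{\pi_s/n}$.

The mixture $\mathcal T$ is equivalent to $\sum_s\pi_s\mathcal A_s\otimes|s\rangle\langle s|$. Since $\mathcal B(I/b)=\Pi/a$, its coherent information on the input $I/d$ is

$$
I_0=\log(am)-H(\gamma).
$$

*Capacities of the mixture.* Fix a pure input for $k$ uses. Let $\rho_{\mathbf s}$ be its marginal on $(\mathbb C^b)^{\otimes k}$ after the unitary $U_{s_1}\otimes\cdots\otimes U_{s_k}$.

Twirling the swap of the two factors $\mathbb C^b$ in $M\otimes M$ gives $\alpha I+\beta\,\mathrm{SWAP}_{MM}$, with

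$$
\alpha=\frac{b(m^2-1)}{d^2-1},\qquad\beta=\frac{m(b^2-1)}{d^2-1},\qquad\alpha+\beta=\frac{b+m}{bm+1}.
$$

Thus $\mathbb E\operatorname{Tr}\rho_{\mathbf s}^2\le(\alpha+\beta)^k$. The inequality $H(\rho)\ge-\log\operatorname{Tr}\rho^2$ and Jensen's inequality yield

$$
\mathbb E\,D(\rho_{\mathbf s}\|I/b^k)\le k\theta,\qquad\theta=\log(1+b/m).
$$

Given $\mathbf s$, the output has the same entropy as $\gamma_{\mathbf s}=(\mathcal B^c)^{\otimes k}(\rho_{\mathbf s})$, because the input is pure. Moreover, $\mathbb E\gamma_{\mathbf s}=\gamma^{\otimes k}$. By data processing,

$$
kH(\gamma)-\mathbb E H(\gamma_{\mathbf s})=\mathbb E\,D(\gamma_{\mathbf s}\|\gamma^{\otimes k})\le k\theta .
$$

The label $\mathbf s$ is independent of the message, and the output given $\mathbf s$ lies in a space of dimension $(am)^k$. Every ensemble of pure inputs therefore has Holevo information at most $k(I_0+\theta)$. Pure inputs suffice for $C$, so

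$$
Q(\mathcal T)\le C_P(\mathcal T)\le C(\mathcal T)\le I_0+\theta,\qquad C_E(\mathcal T)\le\log d+I_0+\theta . \tag{A5}
$$

The last bound follows from $C_E\le\log d+Q$.

*Capacities of the superposition.* The path consists of the label $s$ and an index running over the $n$ copies. By Eq. (3), the index is in the uniform superposition if $Z=0$, and is maximally mixed if $Z=1$. The receiver tests for the uniform superposition and discards the index. As $n\to\infty$, the resulting channel converges, in a fixed dimension, to the channel with output $BPZ$, where $P$ now holds only $s$.

For a maximally entangled input, Eqs. (A3) and (A4) are equalities for this limiting channel:

- Every $q_s$ equals $q$. Given $s$, the state of $B$ is $(\Pi\otimes I)/(am)$ for both values of $Z$, while the two states of $R$ are orthogonal. Hence $I(R:Z|BJ)=h(q)$.
- Every $\tau_s$ is maximally mixed on a subspace of dimension $qd$, and $\tau=I/d$. Hence the left side of Eq. (A4) is $-q\log q$.

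By continuity of the entropy, for large $n$ the coherent information of $\mathcal S$ on $I/d$ is at least $I_0+h(q)-q\log q-\theta$. This is a lower bound on $Q(\mathcal S)$, $C_P(\mathcal S)$, $C(\mathcal S)$, and $C_E(\mathcal S)-\log d$.

Comparing with Eq. (A5), all four gains are at least $h(q)-q\log q-2\theta$. To finish, choose $a/b$ close to the maximiser and then take $m$ large. ∎

## Appendix B: Proof of Theorem 3

Throughout this appendix, the labels $j,x,y,t$ range over $\{0,\dots,N-1\}$ and are added modulo $N$. A superscript $(j)$ indicates that an operator acts on the environment of path $j$.

### 1. A fermionic bath

Let $L\ge4N$ be a multiple of $2N$. Let $\mathsf F_L$ be the Fock space of $L$ fermionic modes, and let $\mathsf D_L$ have orthonormal basis $|r,s\rangle$, with $1\le r<s\le L$.

**Lemma 2.** *There are an isometry $Y:\mathsf F_L\to\mathsf D_L\otimes\mathsf F_L$ and unit vectors $\Phi\in\mathsf F_L^{\otimes N}$, $\Psi\in\mathsf D_L\otimes\mathsf F_L^{\otimes N}$ such that:*

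*(a) $\|(\langle f|\otimes I)Y\|^2\le64N^2/L$ for every unit vector $f\in\mathsf D_L$;*

*(b) $\max_j\|Y^{(j)}\Phi-\Psi\|\to0$ as $L\to\infty$;*

*(c) the $N$ marginals of $\Phi$ are equal.*

**Proof.** Let $c_r$ be the annihilation operators and $\hat n$ the number operator. Define

$$
X_-=\sum_{r<s}|r,s\rangle\otimes c_rc_s,\qquad X_+=\sum_{r<s}|r,s\rangle\otimes c_r^\dagger c_s^\dagger .
$$

The anticommutation relations give

$$
X_-^\dagger X_-=\tbinom{\hat n}2,\qquad X_+^\dagger X_+=\tbinom{L-\hat n}2,\qquad X_-^\dagger X_+=0 .
$$

With $n_0=L/(2N)\ge2$, set $Y=X_-g_-(\hat n)+X_+g_+(\hat n)$, where

$$
g_-(n)=\tbinom n2^{-1/2}\ \text{ for }n\ge n_0,\qquad g_+(n)=\tbinom{L-n}2^{-1/2}\ \text{ for }n<n_0,
$$

and both functions vanish otherwise. Then $Y^\dagger Y=I$ and $g_\pm\le2/n_0=4N/L$.

The norm of $\sum_sv_sc_s$ is the Euclidean norm of $v$. Hence

$$
\|(\langle f|\otimes I)X_\pm\|\le\sum_r\Big(\sum_{s>r}|f_{rs}|^2\Big)^{1/2}\le\sqrt L .
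$$

This proves (a), which is a weak form of Yang's bound [15].

Identify $\mathsf F_L^{\otimes N}$ with the Fock space of $NL$ modes $c_r^{(j)}$ by the Jordan–Wigner transformation, ordering the modes path by path. Even operators in the modes of path $j$ then act on the $j$-th tensor factor alone. Define

$$
b_r=\frac1{\sqrt N}\sum_jc_r^{(j)},\qquad\Phi=b_1^\dagger\cdots b_L^\dagger|0\rangle .
$$

In this state, the occupations on the other paths determine those on path $j$. The marginal on path $j$ is therefore diagonal, with each mode occupied independently with probability $1/N$. This proves (c).

The operator $c_r^{(j)}-b_r/\sqrt N$ annihilates $|0\rangle$ and anticommutes with every $b_s$ and $b_s^\dagger$. Consequently,

$$
c_r^{(j)}c_s^{(j)}\Phi=\tfrac1N\,b_rb_s\Phi .
$$

The unit vector $\Psi=N\binom L2^{-1/2}X_-^{(j)}\Phi$ is thus independent of $j$. Moreover,

$$
\langle\Psi|Y^{(j)}\Phi\rangle=N\tbinom L2^{-1/2}\;\mathbb E\Big[\tbinom n2^{1/2}\,\mathbf 1_{n\ge n_0}\Big],
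$$

where $n$ is binomial with parameters $L$ and $1/N$. Since $n/L$ is bounded and converges in probability to $1/N$, the overlap tends to 1. This proves (b). ∎

### 2. Baths of different sizes

**Lemma 3.** *For every $\delta\in(0,1)$, there are spaces $\mathsf W$ and $\mathsf D$, isometries $Y_x:\mathsf W\to\mathsf D\otimes\mathsf W'$ with $\mathsf W'=\mathsf W\oplus\mathbb C|*\rangle$, and unit vectors $\Phi_t\in\mathsf W^{\otimes N}$, with the following properties. Write $\mathcal Y_{xx'}(\tau)=\operatorname{Tr}_{\mathsf W'}[Y_x\tau Y_{x'}^\dagger]$.*

*(a) For every state $\tau$ on $\mathsf W$, one has $\|\mathcal Y_{xx}(\tau)\|_\infty\le\delta^2$, and $\|\mathcal Y_{xx'}(\tau)\|_1\le\delta$ whenever $x\ne x'$.*

*(b) There are unit vectors $\Psi_{t,y}$ such that $\|Y_x^{(j)}\Phi_t-\Psi_{t,x+j}\|\le\delta$ for all $x,j,t$.*

*(c) The $N$ marginals of $\sigma=\frac1N\sum_t|\Phi_t\rangle\langle\Phi_t|$ are equal.*

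*(d) There are $\eta>0$ and a linear map $\Lambda:\mathsf D\to\mathsf W$ such that $(\Lambda\otimes I)Y_x\psi=\sqrt\eta\,\psi\otimes|*\rangle$ for all $x$ and $\psi$.*

**Proof.** Put $\eta=\delta^2/9$. Apply Lemma 2 with sizes $L_0,\dots,L_{N-1}$, obtaining $Y^{[y]}$, $\Phi^{[y]}$, and $\Psi^{[y]}$. Write $\mu_y=64N^2/L_y$. Choose the sizes one after another so that each error in Lemma 2(b) is at most $\sqrt\eta$, and

$$
\mu_y\le\eta,\qquad L_y^2\,\mu_{y'}\le\eta\quad\text{for }y<y' .
$$

Set

$$
\mathsf W=\Big(\bigotimes_y\mathsf F_{L_y}\Big)\otimes\mathbb C^N,\qquad\mathsf D=\Big(\bigoplus_y\mathsf D_{L_y}\Big)\oplus\mathsf W ,
$$

and define

$$
Y_x\psi=\sqrt{1-\eta}\,\sum_t\big(Y^{[x+t]}\otimes|t\rangle\langle t|\big)\psi+\sqrt\eta\;\psi\otimes|*\rangle .
$$

Here $Y^{[y]}$ acts on bath $y$ only, and in the last term $\psi$ lies in the summand $\mathsf W$ of $\mathsf D$. The two terms have orthogonal ranges, so $Y_x$ is an isometry. Projection onto the summand $\mathsf W$ gives (d).

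Writing $\tau_t=\langle t|\tau|t\rangle$, we have

$$
\mathcal Y_{xx'}(\tau)=(1-\eta)\sum_t\operatorname{Tr}_{\rm baths}\big[Y^{[x+t]}\tau_tY^{[x'+t]\dagger}\big]\;\oplus\;\eta\tau .
$$

For $x=x'$, Lemma 2(a) bounds the operator norm by $\eta\le\delta^2$.

For $y<y'$, any contraction $T:\mathsf D_{L_y}\to\mathsf D_{L_{y'}}$ has rank at most $L_y^2$. Applying Lemma 2(a) to an orthonormal basis of its range gives

$$
\|Y^{[y']\dagger}(T\otimes I)Y^{[y]}\|\le\sqrt{L_y^2\mu_{y'}}\le\sqrt\eta .
$$

By duality, $\|\operatorname{Tr}_{\rm baths}[Y^{[y]}\tau_tY^{[y']\dagger}]\|_1\le\sqrt\eta\operatorname{Tr}\tau_t$. The case $y>y'$ follows by taking adjoints. Thus $\|\mathcal Y_{xx'}(\tau)\|_1\le\sqrt\eta+\eta\le\delta$ for $x\ne x'$, proving (a).

Finally, let $\Phi_t$ be the state in which the $N$ copies of bath $y$ are in $\Phi^{[y]}$ for every $y$, and the register $\mathbb C^N$ of path $j$ is in $|t+j\rangle$. Property (c) follows from Lemma 2(c).

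Obtain $\Psi_{t,y}$ from $\Phi_t$ by replacing the factor $\Phi^{[t+y]}$ with $\Psi^{[t+y]}$. On $\Phi_t$, the first term of $Y_x^{(j)}$ uses bath $t+x+j$. The distance in (b) is therefore at most $\sqrt{2\eta}+\sqrt\eta\le\delta$. ∎

### 3. The channel

For each pair $(x,x')$, including $x=x'$, choose a basis of the space of operators $T$ on $\mathsf D$ that satisfy

$$
Y_{x'}^\dagger(T\otimes I)Y_x=0 . \tag{B1}
$$

Equivalently, $\operatorname{Tr}[T\mathcal Y_{xx'}(\tau)]=0$ for every operator $\tau$ on $\mathsf W$. List all these basis elements as triples $(x_l,x'_l,T_l)$.

The output space will be

$$
\mathsf O=(\mathbb C^N\otimes\mathsf D)\oplus\mathbb C|e\rangle,\qquad d_{\rm out}=\dim\mathsf O .
$$

Pad the list with triples having $T_l=0$ until it has at least $d_{\rm out}$ entries. Rescale the operators by a common positive factor so that

$$
\sum_l\|T_l\|^2\le\zeta^2,\qquad\zeta=\delta/d_{\rm out}.
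$$

Let $M=M_0\oplus M_1$, where $M_0$ has basis $|x\rangle$ and $M_1$ has one basis vector $|l\rangle$ for each triple. Define $\Xi:M_1\otimes\mathsf W\to\mathbb C^N\otimes\mathsf D\otimes\mathsf W'$ by

$$
\Xi(|l\rangle\otimes\psi)=|x'_l\rangle\otimes(T_l\otimes I)Y_{x_l}\psi .
$$

The Cauchy–Schwarz inequality gives $\|\Xi\|\le\zeta$. The environment of each path is $\mathsf E=\mathsf W'\oplus(M_1\otimes\mathsf W)$. On $M\otimes\mathsf W$, define

$$
\begin{aligned}
U(|x\rangle\otimes\psi)&=|x\rangle\otimes Y_x\psi,&&\psi\in\mathsf W,\\
U\varphi&=\Xi\varphi+|e\rangle\otimes(I-\Xi^\dagger\Xi)^{1/2}\varphi,&&\varphi\in M_1\otimes\mathsf W .
\end{aligned} \tag{B2}
$$

Each line defines an isometry into $\mathsf O\otimes\mathsf E$, and their ranges are orthogonal by Eq. (B1). Since $\dim M\ge d_{\rm out}$, we can identify $\mathsf O$ with a subspace of the output copy of $M$ and extend $U$ to a unitary on $M\otimes\mathsf E$.

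Use this unitary on all $N$ paths, with the environment state $\sigma$ of Lemma 3(c). Every path then carries the same channel, which we call $\mathcal A$.

### 4. Communication with entangled environments

Prepare the uniform superposition of paths, and send half of a maximally entangled state on $M_0$. By Lemma 3(b), the global output for a given $t$ is within norm distance $\delta$ of

$$
\frac1N\sum_{x,j}|x\rangle_R\otimes|x\rangle\otimes|j\rangle_P\otimes\Psi_{t,x+j}.
$$

The receiver applies $|x,j\rangle\mapsto|x,x+j\rangle$, which turns this vector into

$$
\Big(\frac1{\sqrt N}\sum_x|x\rangle_R\otimes|x\rangle\Big)\otimes\Big(\frac1{\sqrt N}\sum_y|y\rangle_P\otimes\Psi_{t,y}\Big).
$$

The receiver then keeps only the register holding $x$. For every $t$, and hence on average, its joint state with $R$ is within trace distance $\delta$ of the maximally entangled state. This joint system has dimension $N^2$, independently of $\delta$. Continuity of the entropy gives $Q(\mathcal S)\ge\log N-\epsilon$ for sufficiently small $\delta$, proving item 3.

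### 5. Rigidity

Let $\mathcal A'$ be a channel that occurs with positive weight in a convex decomposition of $\mathcal A$. The support of its Choi operator lies in that of $\mathcal A$, so its Kraus operators are linear combinations of those of $\mathcal A$.

The latter can be taken of the form $(I\otimes\langle\chi|)U(I\otimes|\psi\rangle)$, with $\psi\in\mathsf W$ and $\chi\in\mathsf E$. By Eq. (B2) and Lemma 3(d), each such operator $K$ satisfies

$$
K|x\rangle=|x\rangle\otimes u_x^K,\qquad\Lambda u_x^K=v^K,\qquad K|l\rangle=|x'_l\rangle\otimes T_lu_{x_l}^K+\langle w^K|l\rangle\,|e\rangle \tag{B3}
$$

for some vectors $u_x^K\in\mathsf D$, $v^K\in\mathsf W$, and $w^K\in M_1$, with $v^K$ independent of $x$. These conditions are preserved by linear combinations, so they also hold for the Kraus operators of $\mathcal A'$. From now on, $K$ ranges over the latter.

Put $G_{xx'}=\sum_K|u_x^K\rangle\langle u_{x'}^K|$. Trace preservation of $\mathcal A'$ gives $\operatorname{Tr}G_{xx}=1$ and

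$$
0=\sum_K\langle x'_l|K^\dagger K|l\rangle=\operatorname{Tr}[T_lG_{x_lx'_l}] .
$$

Thus $G_{xx'}$ is annihilated by every linear functional that annihilates the range of $\mathcal Y_{xx'}$. It follows that $G_{xx'}=\mathcal Y_{xx'}(\tau_{xx'})$ for some operator $\tau_{xx'}$. By Lemma 3(d) and Eq. (B3),

$$
\eta\,\tau_{xx'}=\Lambda G_{xx'}\Lambda^\dagger=\sum_K|v^K\rangle\langle v^K| .
$$

All the $\tau_{xx'}$ are therefore one and the same positive operator, whose trace is $\operatorname{Tr}G_{xx}=1$. Lemma 3(a) now yields

$$
\|G_{xx}\|_\infty\le\delta^2,\qquad\|G_{xx'}\|_1\le\delta\quad(x\ne x'). \tag{B4}
$$

### 6. The bound for separable environments

We use the Holevo–Werner bound [19]: every channel $\mathcal C$ satisfies $Q(\mathcal C)\le\log\|\Theta\circ\mathcal C\|_\diamond$, where $\Theta$ transposes the output. We also use two standard facts [20]. The transposition on $\mathsf O$ has diamond norm $d_{\rm out}$, and the diamond norm of a Hermiticity-preserving map is attained on a pure state.

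Remove the terms containing $T_l$ from the Kraus operators in Eq. (B3), and call the resulting completely positive map $\mathcal A''$. For a unit vector $\phi\in M_1$, the removed terms satisfy

$$
\sum_K\Big\|\sum_l\phi_l\,|x'_l\rangle\otimes T_lu^K_{x_l}\Big\|^2\le\sum_l\|T_l\|^2\operatorname{Tr}G_{x_lx_l}\le\zeta^2 .
$$

The Stinespring operators of $\mathcal A'$ and $\mathcal A''$ thus differ by at most $\zeta$ in norm. Hence $\|\mathcal A'-\mathcal A''\|_\diamond\le3\zeta$ and $\|\Theta\circ(\mathcal A'-\mathcal A'')\|_\diamond\le3\delta$.

Apply $\mathcal A''\otimes\mathcal I_R$ to a unit vector $\sum_x|x\rangle\otimes\xi_x+\xi'$, with $\xi'\in M_1\otimes R$. Put $a_K=(\langle w^K|\otimes I)\xi'$. Trace preservation of $\mathcal A'$ implies $\sum_K\|a_K\|^2\le\|\xi'\|^2$. The output is $\sum_K|\Omega_K\rangle\langle\Omega_K|$, where

$$
\Omega_K=\sum_x|x\rangle\otimes u_x^K\otimes\xi_x+|e\rangle\otimes a_K .
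$$

We bound the trace norm of its partial transpose block by block.

- The diagonal blocks $(x,x)$ and $(e,e)$ are products of positive operators on $\mathsf O$ and $R$. Together they contribute at most $\sum_x\|\xi_x\|^2+\|\xi'\|^2=1$.
- For $x\ne x'$, the block $(x,x')$ is $|x\rangle\langle x'|\otimes G_{xx'}\otimes|\xi_x\rangle\langle\xi_{x'}|$. By Eq. (B4), it contributes at most $\delta$.
- The partial transpose of the block $(x,e)$ is the rank-one operator $(|e\rangle\otimes\xi_x)\big(\sum_K|x\rangle\otimes\overline{u_x^K}\otimes a_K\big)^\dagger$. The second vector has squared norm at most $\|G_{xx}\|_\infty\sum_K\|a_K\|^2\le\delta^2$. This block and its adjoint each contribute at most $\delta$.

Altogether,

$$
\|\Theta\circ\mathcal A'\|_\diamond\le1+(N^2+2N+3)\delta .
$$

By the triangle inequality, the same bound holds for $\sum_\mu\pi_\mu\mathcal A_\mu\otimes|\mu\rangle\langle\mu|$, for every convex decomposition of $\mathcal A$. Therefore

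$$
Q^\flat(\mathcal A)\le\log\big[1+(N^2+2N+3)\delta\big].
$$

For sufficiently small $\delta$ this proves item 1. Item 2 follows from Proposition 1. ∎
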